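# Minimax Gaussian Classification & Clustering: The Price of Missing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the minimax errors of classification and clustering for a balanced mixture of $\mathcal N(\mu,I)$ and $\mathcal N(-\mu,I)$, where $\mu$ lies in an arbitrary known compact set. Clustering error is measured on a new sample, up to a swap of the labels, and computation is unrestricted. If $n$ labeled samples give error $\alpha\to0$, then $m\ge\max\{n,1\}$ unlabeled samples give vanishing error whenever
$$\liminf\ \tfrac{m+1-n}{m+1}\log_2\tfrac1\alpha>1 .$$
An example shows that the constant $1$ cannot be lowered. Conversely, for $n\ge1$, accurate clustering implies accurate classification from the same number of samples. For fixed $n\ge1$, both errors vanish exactly when $\mu$ can be detected from $n+1$ labeled samples. This gives the sharp separation threshold for $s$-sparse means in $\mathbb R^p$ when $s=p^{1-\beta+o(1)}$ and $\frac12<\beta<1$. The case $n=0$ is an exception: when $p/s\to\infty$, sparse mixtures can be clustered with no training data, with a sharp threshold at squared separation $8s\log(p/s)$.

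## 1 Introduction

We study how much harder Gaussian clustering can be than Gaussian classification, and whether it can be easier. We use the model from the lower bounds of Li, Yi, Caramanis and Ravikumar [13]: two equally likely classes with identity covariance, means $\pm\mu$, and separation $\rho=2\|\mu\|_2$. They let $\mu$ range over a sphere or its sparse points, and raise the problem of sharpening the dependence on $\rho$. We allow any compact set of means, and compare the two tasks by inequalities that involve neither the set nor the dimension.

In classification, a rule is trained on $n$ labeled samples and must label a new one. In [13], impossibility of clustering is deduced from impossibility of classification by discarding labels. This step needs an argument, because a clustering rule does not have to say which cluster is which. One more labeled sample repairs it, and that suffices in their regime $n\to\infty$. For bounded $n$, however, one sample changes the threshold. We prove that no extra sample is needed when $n\ge1$ (Theorem 3). The statement is false for $n=0$, and without Gaussianity it is false for every $n$.

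In clustering, the training labels are hidden. We determine the largest possible cost of hiding them in the limit of small error $\alpha$. It is a fraction $1/\log_2(1/\alpha)$ of the sample (Theorems 6 and 7). Informally, a label carries one bit, while a sample that can be classified with error $\alpha$ supplies about $\log_2(1/\alpha)$ bits of evidence. We also obtain sharp constants for sparse means, both with few samples and with none.

The main difficulty is that optimal rules for a general set of means are not linear. We address it with an extremal inequality (Theorem 2): among Gaussian location mixtures that can be clustered with a given error, the symmetric two-point mixture is closest to pure noise.

**Related Work** After [13], optimal orders of the excess risk were found for sparse problems with unknown covariance [1, 2] and for semi-supervised learning [20]. For means on a sphere, Ndaoud [16] matched a supervised lower bound with an unsupervised procedure. Sparse clustering with growing sample size is studied in [12, 14]. All of these results concern particular sets of means. We know of no earlier minimax comparison that holds for every set.

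The closest work on few samples is by Ingster, Pouet and Tsybakov [10]. They classify a sparse signal against pure noise and obtain the detection boundary of [9, 5] at sample size $n+1$; see also [11, 15]. The link with detection originates there, and the classification half of our sparse threshold is a variant of their result. Our contributions are the link for arbitrary sets, the results for clustering, and the sharp price of labels. Using labels to orient clusters goes back to [3]. Our use of Ehrhard's inequality to rearrange a convex function follows a known technique; see [19].

## 2 Problem Setup

### 2.1 Classification

Let $Y$ be uniform on $\{\pm1\}$ and let $X=Y\mu+Z$, with $Z\sim\mathcal N(0,I_p)$ independent of $Y$. The classification error of a rule $\mathsf C:\mathbb R^p\to\{\pm1\}$ is
$$R_\mu(\mathsf C)=\Pr[\mathsf C(X)\ne Y].$$
A rule is linear if it has the form $\operatorname{sign}(\langle w,x\rangle+w_0)$.

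### 2.2 Clustering

Following [13], the clustering error is
$$\bar R_\mu(\mathsf C)=\min\{R_\mu(\mathsf C),\,1-R_\mu(\mathsf C)\}.$$

### 2.3 Minimax risks

For a set $\Theta$ of means, the supervised and unsupervised minimax errors are
$$\mathcal S_n=\inf_{\hat{\mathsf C}}\sup_{\mu\in\Theta}\mathbb E R_\mu(\hat{\mathsf C}),\qquad 
\mathcal U_n=\inf_{\hat{\mathsf C}}\sup_{\mu\in\Theta}\mathbb E\bar R_\mu(\hat{\mathsf C}).$$
The first infimum is over procedures that see $n$ labeled samples, and the second over procedures that see $n$ unlabeled samples.

Let $\mathcal D_t$ be the minimax sum of the two error probabilities for testing $\mathcal N(0,I)$ against $\{\mathcal N(\sqrt t\mu,I):\mu\in\Theta\}$. For integer $t$, this is detection of $\mu$ from $t$ labeled samples.

### 2.4 Assumptions

The set $\Theta$ is nonempty, compact and known. Procedures may be randomized. Limits are along sequences in which $p$, $\Theta$ and the sample sizes may all vary. In the sparse setting we take
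$$\Theta_{s,\rho}=\{\mu:\|\mu\|_0\le s,\ \|\mu\|_2=\rho/2\}.$$
We write $\gamma$ for the standard Gaussian measure, $G$ for a standard Gaussian scalar, and $\Phi$ for its distribution function. The constants $c,C>0$ are absolute, and $C_b$ depends only on $b$.

## 3 Bounds for Gaussian Classification

### 3.1 General Setting

#### 3.1.1 Lower Bound

If $n+1$ labeled samples look like noise, then both tasks are impossible with $n$ training samples.

**Theorem 1** (Impossibility of classification and clustering)**.** *For every $\Theta$ and $n\ge0$,*
$$\min\{\mathcal S_n,\mathcal U_n\}\ge\tfrac12-C(1-\mathcal D_{n+1})^{1/4}.$$

For clustering, we must exclude a mixture that looks like noise but splits into two distinguishable halves. The next theorem does this. For a finitely supported distribution $\Pi$ of means, the density of $\Pi*\gamma$ with respect to $\gamma$ is
$$\ell_\Pi(x)=\int e^{\langle\nu,x\rangle-\|\nu\|^2/2}\,\Pi(d\nu).$$
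For the uniform distribution on $\{\pm\Delta\}\subset\mathbb R$, this density is $q_\Delta(g)=e^{-\Delta^2/2}\cosh(\Delta g)$.

**Theorem 2** (Two-point mixtures are extremal)**.** *Suppose that some rule satisfies $\int\bar R_\mu(\mathsf C)\,\Pi(d\mu)\le\Phi(-\Delta)$, where $\Delta\ge0$. Then, for all $0<\theta<1$,*
$$\mathbb E\,\ell_\Pi(Z)^\theta\le\mathbb E\,q_\Delta(G)^\theta .$$
*Equality holds when $\Pi$ is uniform on $\{\pm\Delta e_1\}$.*

#### 3.1.2 Upper Bound

**Theorem 3** (From clustering to classification)**.** *For every $\Theta$ and $n\ge1$,*
$$2\mathcal S_n\le\big(1-(1-2\mathcal U_n)^4\big)^{c}.$$
*In particular, $\mathcal U_n\to0$ implies $\mathcal S_n\to0$, and $\mathcal S_n\to\frac12$ implies $\mathcal U_n\to\frac12$.*

The proof does not try to orient the given clustering rule. Theorem 2 shows that a correctly labeled test point has a large predictive likelihood. A separate inequality, which needs $n\ge1$, shows that a wrongly labeled point does not.

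### 3.2 Sparse Setting

In this subsection $\Theta=\Theta_{s,\rho}$, $p\to\infty$, and
$$s=p^{1-\beta+o(1)},\qquad \rho^2=\frac{8r\,s\log p}{n+1},\tag{1}$$
with $\beta\in(\frac12,1)$ and $r>0$ fixed. The detection boundary of [9, 5] is
$$r^*(\beta)=\begin{cases}\beta-\frac12,&\beta\le\frac34,\\[2pt](1-\sqrt{1-\beta})^2,&\beta>\frac34.\end{cases}$$

#### 3.2.1 Lower Bound

**Theorem 4** (Sparse lower bound)**.** *Assume (1).*

*(a) If $r<r^*(\beta)$, then $\mathcal S_n\to\frac12$ and $\mathcal U_n\to\frac12$.*

*(b) If $n\ge1$ is fixed and $r<\frac{n+1}{n}r^*(\beta)$, then both minimax errors tend to $\frac12$ when procedures must output linear rules.*

#### 3.2.2 Upper Bound

**Theorem 5** (Sparse upper bound)**.** *Assume (1) and $1\le n\le p^{o(1)}$. If $r>r^*(\beta)$, then $\mathcal S_n\to0$ and $\mathcal U_n\to0$.*

For fixed $n\ge1$, there is therefore an interval of separations on which clustering is nearly perfect, while linear rules are at chance even with labels. All the procedures of [13] output linear rules.

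## 4 Bounds for Gaussian Clustering

### 4.1 General Setting

We compare $n$ labeled samples with $m\ge\max\{n,1\}$ unlabeled samples. Put
$$\alpha=\mathcal S_n,\qquad N=m+1,\qquad\varepsilon=\frac{N-n}{N}.$$
Thus $\varepsilon$ is the fraction of additional samples, counting the test point.

#### 4.1.1 Lower Bound

**Theorem 6** (Lower bound on the price of labels)**.** *There is a sequence of problems with $\Theta=\Theta_{1,\rho}$ along which*
$$\alpha\to0,\qquad\varepsilon\log_2(1/\alpha)\to1,\qquad\mathcal U_m\to\tfrac12 .$$

The example uses the all-or-nothing behavior of orthogonal signals, a phenomenon studied in [18].

#### 4.1.2 Upper Bound

No set of means has a higher price than this example.

**Theorem 7** (Upper bound on the price of labels)**.**

*(a) For every $\Theta$ and $m\ge\max\{n,1\}$,*
$$\mathcal U_m\le C\alpha^{1/64}+34\,\alpha^{\varepsilon/2}.$$

*(b) Along any sequence of such problems with $\alpha\to0$ and $\liminf\varepsilon\log_2(1/\alpha)>1$, we have $\mathcal U_m\to0$.*

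For a given prior, the procedure appends the test point to the training set and chooses the most likely labeling of all $N$ points. Theorem 2 shows that the true labeling has log-likelihood ratio at least about $(N-n)\log(1/\alpha)$. Hypercontractivity controls the competing labelings.

**Corollary 1** (Equivalence with detection)**.** *Fix $n\ge1$. Along any sequence of sets $\Theta$,*
$$\mathcal S_n\to0\iff\mathcal U_n\to0\iff\mathcal D_{n+1}\to0 .$$

### 4.2 Sparse Setting

Theorems 4 and 5 treat sparse clustering with training samples. Here we take $n=0$ and $\Theta=\Theta_{s,\rho}$. By symmetry $\mathcal S_0=\frac12$ at every separation. Define
$$\lambda=\sqrt{2\log(p/s)},\qquad\zeta=\frac{\rho}{2\sqrt s}-\lambda .$$

#### 4.2.1 Lower Bound

**Theorem 8** (Lower bound without training data)**.** *If $p/s\to\infty$ and $\zeta\to-\infty$, then $\mathcal U_0\to\frac12$.*

#### 4.2.2 Upper Bound

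Let $\operatorname{st}(x)_j=\operatorname{sign}(x_j)(|x_j|-\lambda)_+$ be soft thresholding [6]. Draw $\xi\sim\mathcal N(0,I)$ once, and apply the random hyperplane hash of [8, 4]:
$$\mathsf C(x)=\operatorname{sign}\langle\xi,\operatorname{st}(x)\rangle.$$

**Theorem 9** (Clustering without training data)**.** *For $1\le s\le p$ and $\zeta>0$, this rule satisfies $\mathbb E\bar R_\mu(\mathsf C)\le\sqrt2/\zeta$ for all $\mu\in\Theta_{s,\rho}$.*

### 4.3 Comparison of Classification and Clustering

For $s=p^{1-\beta+o(1)}$ with $\frac12<\beta<1$, the critical values of $\rho^2/(8s\log p)$ are as follows.

| Training samples | Classification | Clustering |
|---|---|---|
| $n=0$ | never possible | $\beta$ |
| $1\le n\le p^{o(1)}$ | $r^*(\beta)/(n+1)$ | $r^*(\beta)/(n+1)$ |

Since $r^*(\beta)<\beta$, the three conditions of Corollary 1 are all different at $n=0$. The next example shows that Theorem 3 is not a formal consequence of the definitions.

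**Proposition 1** (A non-Gaussian counterexample)**.** *For every $n\ge1$ and $\eta>0$, there is a finite family of balanced two-class distributions on a finite set for which $\mathcal U_n\le\eta$ and $\mathcal S_n\ge\frac12-\eta$.*

## 5 Conclusion

We compared classification and clustering uniformly over all compact sets of means. As the error $\alpha$ tends to zero, the worst-case price of missing labels is a fraction $1/\log_2(1/\alpha)$ of the sample. With a fixed positive number of samples, the two tasks become consistent together.

Several questions remain. Theorem 7 is informative only for small error, and hence large separation; we do not determine the price at a fixed error level. The power $4$ in Theorem 3 may be improvable, although $\Theta=\{\pm\mu\}$ with $n=1$ shows that it cannot go below $2$. Our proofs also require a known midpoint and covariance.

# Detailed Proofs

We use three published results.

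* **Ehrhard's inequality [7].** If $F:\mathbb R^p\to\mathbb R$ is convex, then $t\mapsto\Phi^{-1}(\gamma\{F\le t\})$ is concave.
* **Hypercontractivity [17].** Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, and put $\kappa=1/(1+|\varrho|)$. For $f,g\ge0$,
$$\mathbb E[f(Z)^\kappa g(Z')^\kappa]\le(\mathbb Ef(Z))^\kappa(\mathbb Eg(Z'))^\kappa.\tag{2}$$
* **Tensorization [21].** For independent pairs $(A_i,B_i)$, the maximal correlation between $(A_i)_i$ and $(B_i)_i$ is the largest maximal correlation of a single pair.

Each of $\mathcal S_n,\mathcal U_n,\mathcal D_t$ is the supremum of its Bayes risks over finitely supported priors. For finite $\Theta$, this follows by separating convex sets, since randomized procedures have a convex set of risk vectors. For compact $\Theta$, pass to finite nets. This is valid because total variation bounds make the risks Lipschitz in $\mu$, uniformly over procedures.

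Fix a finitely supported prior $\pi$, draw $\mu\sim\pi$, and put $V_i=Y_iX_i$. Given $\mu$, the $V_i$ are i.i.d. $\mathcal N(\mu,I)$, and the labels are independent of $(\mu,V_1,V_2,\dots)$. Define
$$W_t=\frac1{\sqrt t}\sum_{i\le t}V_i,\qquad L_t(x)=\int e^{\sqrt t\langle\nu,x\rangle-t\|\nu\|^2/2}\,\pi(d\nu),$$
with the convention $L_0(W_0)=1$. Then $L_t(W_t)$ is the density of $(V_1,\dots,V_t)$ with respect to $\gamma^{\otimes t}$, and
$$\mathcal D_t=\sup_\pi\mathbb E\min\{1,L_t(Z)\}.$$
We write $\mathbb E_0$ and $\Pr_0$ when $\mu=0$.

Let $\Pi$ be the posterior given $V_1,\dots,V_n$, and put $\ell=\ell_\Pi$. This is the conditional density of each later $V_i$. Set
$$H_b=\mathbb E\,\ell(V_{n+1})^{-b}=\mathbb E\int\ell^{1-b}\,d\gamma .$$

## A Classification

### A.1 General Setting

*Proof of Theorem 2.* **Step 1: orientation.** Since $R_{-\mu}=1-R_\mu$, we can choose signs $\sigma(\mu)$ with $R_{\sigma(\mu)\mu}(\mathsf C)=\bar R_\mu(\mathsf C)$. Let $\Pi'$ be the law of $\sigma(\mu)\mu$, and put $f=\ell_{\Pi'}$. The functions $f$ and $\ell_\Pi$ have the same even part. By concavity,
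$$\mathbb E\ell_\Pi(Z)^\theta\le\mathbb E\Big(\frac{f(Z)+f(-Z)}2\Big)^\theta.\tag{3}$$
Put $\psi(x)=\frac12\mathbf 1\{\mathsf C(x)=-1\}+\frac12\mathbf 1\{\mathsf C(-x)=1\}$. Then $0\le\psi\le1$ and $\mathbb E\psi(Z)=\frac12$. The hypothesis says that $\mathbb E[f(Z)\psi(Z)]\le\Phi(-\Delta)$.

**Step 2: rearrangement.** Let $h(g)$ be the $\Phi(g)$-quantile of $\log f(Z)$, so that $e^{h(G)}$ has the law of $f(Z)$. The function $\log f$ is convex, and the epigraph of $h$ is
$$\{(g,t):g\le\Phi^{-1}(\gamma\{\log f\le t\})\}.$$
By Ehrhard's inequality, $h$ is a finite convex function on $\mathbb R$.

Among weights in $[0,1]$ with mean $\frac12$, the weighted mean of $f$ is smallest when the weight sits on the lower half of its distribution. Therefore
$$\mathbb E[e^{h(G)};G<0]=\Phi(-\Delta')\quad\text{for some finite }\Delta'\ge\Delta.\tag{4}$$

For random variables $A,B$ with given marginals,
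$$\mathbb E(A+B-t)_+=\int\Pr[A>x,\,B>t-x]\,dx .$$
Coupling $A$ and $B$ in opposite order minimizes the integrand for every $x$. It therefore minimizes $A+B$ in convex order. Hence the right side of (3) is at most $\mathbb E\bar f(G)^\theta$, where
$$\bar f(g)=\tfrac12\big(e^{h(g)}+e^{h(-g)}\big).$$

**Step 3: comparison on the line.** Let $h_0(g)=\Delta'g-\Delta'^2/2$. By (4) and $\mathbb Ee^{h(G)}=1$, the function $e^h-e^{h_0}$ has Gaussian integral zero on each half-line. So $h-h_0$ has zeros $g_-<0<g_+$. Being convex, it is nonpositive between them and nonnegative outside.

Let $u$ be bounded, even, and nonincreasing in $|g|$. Then $(u-u(g_\pm))(e^h-e^{h_0})\le0$ on the corresponding half-line. Integrating and using evenness gives
$$\mathbb E\big[u(G)\,(\bar f(G)-q_{\Delta'}(G))\big]\le0 .$$
Take $u=\theta q_{\Delta'}^{\theta-1}$. The tangent-line inequality for $x^\theta$ gives $\mathbb E\bar f(G)^\theta\le\mathbb Eq_{\Delta'}(G)^\theta$.

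Finally, let $0\le t\le1$ and let $G'$ be an independent copy of $G$. Then $q_{t\Delta'}(g)=\mathbb Eq_{\Delta'}(tg+\sqrt{1-t^2}G')$. Jensen's inequality gives $\mathbb Eq_{\Delta'}(G)^\theta\le\mathbb Eq_\Delta(G)^\theta$. □

**Lemma 1.** *Let $\alpha\in[\min\{\mathcal S_n,\mathcal U_n\},\frac12]$. There is an absolute $c_0\in(0,1)$ such that, for every prior and every $0<b<\frac12$,*
$$H_{1/2}\le\big(1-(1-2\alpha)^4\big)^{c_0},\qquad H_b\le C_b\,\alpha^{b(1-2b)}.$$

*Proof.* Write $\delta=1-2\Phi(-\Delta)$. The ratio $\log\mathbb Eq_\Delta(G)^{1/2}\big/\log(1-\delta^4)$ is positive and continuous for $\Delta>0$.

* As $\Delta\to0$, we have $\mathbb Eq_\Delta(G)^{1/2}=1-\Delta^4/16+o(\Delta^4)$, and $\delta/\Delta$ has a positive limit.
* As $\Delta\to\infty$, the two logarithms are asymptotic to $-\Delta^2/8$ and $-\Delta^2/2$.

The ratio is thus bounded below, so $\mathbb Eq_\Delta(G)^{1/2}\le(1-\delta^4)^{c_0}$ for some $c_0\in(0,1)$. Subadditivity of $x^{1-b}$ also gives
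$$\mathbb Eq_\Delta(G)^{1-b}\le2e^{-b(1-b)\Delta^2/2}\le C_b\Phi(-\Delta)^{b(1-2b)}.$$

Given $\eta>0$, some supervised or unsupervised procedure has $\mathbb E\bar R_\mu(\hat{\mathsf C})\le\alpha+\eta$. Conditionally on the labeled data and the procedure's randomness, $\mu$ has law $\Pi$. Apply Theorem 2 conditionally, with
$$\Phi(-\Delta)=\int\bar R_\mu(\hat{\mathsf C})\,\Pi(d\mu).$$
Both bounds above are concave and nondecreasing in $\Phi(-\Delta)\in[0,\frac12]$. Apply Jensen's inequality and let $\eta\to0$. □

*Proof of Theorem 1.* Let $P_t$ be the law of $(V_1,\dots,V_t)$, and put $\tau=\mathrm{TV}(P_{n+1},\gamma^{\otimes(n+1)})$. Since $\sqrt\ell\ge\min\{1,\ell\}$,
$$1-H_{1/2}\le\mathrm{TV}(P_{n+1},P_n\otimes\gamma)\le2\tau .$$
With $\alpha=\min\{\mathcal S_n,\mathcal U_n\}$, Lemma 1 gives $1-H_{1/2}\ge c_0(1-2\alpha)^4$. The infimum of $\tau$ over priors is $1-\mathcal D_{n+1}$. □

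*Proof of Theorem 3.* Put $A=\ell(V_{n+1})$ and $B=\ell(-V_{n+1})$. Since $n\ge1$, Jensen's inequality gives
$$\mathbb E[B\mid\mu,V_1,\dots,V_n]=\int e^{-\langle\mu,\nu\rangle}\Pi(d\nu)\le\Big(\int e^{-n\langle\mu,\nu\rangle}\Pi(d\nu)\Big)^{1/n}=\Big(\frac{L_n(W_n-\sqrt n\mu)}{L_n(W_n)}\Big)^{1/n}.$$
The numerator has mean one, because $W_n-\sqrt n\mu$ is standard Gaussian. Also $\mathbb E[1/L_n(W_n)]=1$. By Jensen and Cauchy–Schwarz, $\mathbb E\sqrt B\le1$.

Twice the Bayes classification risk is therefore
$$\mathbb E\int\min\{\ell(x),\ell(-x)\}\,\gamma(dx)=\mathbb E\min\{1,B/A\}\le\mathbb E(B/A)^{1/4}\le\big(\mathbb E\sqrt B\cdot H_{1/2}\big)^{1/2}\le H_{1/2}^{1/2}.$$
Apply Lemma 1 with $\alpha=\mathcal U_n$, and take the supremum over priors. □

### A.2 Sparse Setting

*Proof of Theorem 4.* **(a)** Take $s$ disjoint blocks of $d=\lfloor p/s\rfloor$ coordinates. Independently in each block, the prior puts the value $\rho/(2\sqrt s)$ at one uniformly chosen position.

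Suppose $t\rho^2=8r_0s\log p$ with fixed $r_0<r^*(\beta)$. We show that $\sqrt t\mu+Z$ is within $o(1)$ of $\gamma$ in total variation, by the usual truncation argument [9]. Put $a=\sqrt{2r_0\log p}$ and $\tau=\sqrt{2\log p}$. The likelihood ratio of one block is
$$F=d^{-1}\sum_je^{ax_j-a^2/2}.$$
Write $F=F_1+F_2$, where $F_2$ collects the terms with $x_j>\tau$. Comparing both $F$ and $1$ with $F_1+\mathbb E_0F_2$ gives
$$\mathbb E_0(\sqrt F-1)^2\le4\mathbb E_0F_2+2\operatorname{Var}_0F_1 .$$
The two terms satisfy
$$s\,\mathbb E_0F_2=s\Phi(a-\tau)\le p^{1-\beta-(1-\sqrt{r_0})^2+o(1)},$$
$$s\operatorname{Var}_0F_1\le\tfrac sd\,e^{a^2}\Phi(\tau-2a)\le p^{1-2\beta+2r_0-(2\sqrt{r_0}-1)_+^2+o(1)}.$$
The first exponent is negative because $r^*(\beta)\le(1-\sqrt{1-\beta})^2$. If $r_0>\frac14$, the second exponent is twice the first. If $r_0\le\frac14$, it is negative because then $r_0<\beta-\frac12$.

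Squared Hellinger distance is subadditive over independent blocks, so the claim follows. Taking $t=n+1$ gives $\mathcal D_{n+1}\to1$, and Theorem 1 applies.

**(b)** Fix $\eta>0$ with $r(n+\eta)/(n+1)<r^*(\beta)$. Append to the labeled data an observation $V'=\sqrt\eta\mu+Z$ with fresh noise. By the claim with $t=n+\eta$, the joint law is within $o(1)$ of its law at $\mu=0$.

Let $w$ be the unit normal of the trained rule, chosen arbitrarily if the rule is constant. Then $\langle w,V'\rangle=\sqrt\eta\langle w,\mu\rangle+G$, with $G$ independent of $(w,\mu)$, and this variable is asymptotically standard Gaussian. Since $\Pr[|x+G|\le1]$ is strictly decreasing in $|x|$, we get $\langle w,\mu\rangle\to0$ in probability. A linear rule satisfies $|1-2R_\mu|\le\min\{1,|\langle w,\mu\rangle|\}$, which proves (b). □

*Proof of Theorem 5.* Let $N=n+1$ and $v=\sqrt N\mu$, so $\|v\|^2=2rs\log p$. We first construct a test of $v=0$ from the observation $x=v+Z$.

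Choose $r'$ with $r^*(\beta)<r'<\min\{r,1\}$, and put $q=\min\{4r',1\}$. Checking the two cases for $q$ shows that, for some $\eta>0$,
$$1-\beta-(\sqrt q-\sqrt{r'})^2>\tfrac{1-q}2+3\eta.\tag{5}$$
Let $T=\#\{j:x_j^2>2q\log p\}$, so that $\mathbb E_0T\le2p^{1-q}$. Put $u=p^{(1-q)/2+\eta}$. Reject if
$$T>\mathbb E_0T+u\qquad\text{or}\qquad\|x\|_\infty>p^{\eta/2}/2.$$
By Bernstein's inequality and the Gaussian tail bound, the level is at most $\exp(-p^{\eta/2})$ for large $p$.

If $\|v\|_\infty^2\ge p^\eta$, the second condition holds with probability tending to one. Otherwise, at least $2(r-r')sp^{-\eta}\log p$ coordinates satisfy $v_j^2\ge2r'\log p$. Each of these raises the mean of $T$ by at least $p^{-(\sqrt q-\sqrt{r'})^2-o(1)}$, and no coordinate lowers it. By (5), the total increase is at least $2u$. The variance of $T$ is at most its mean, so Chebyshev's inequality shows that the power tends to one uniformly on $\Theta$.

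For every fixed $K$, uniformly over priors,
$$\Pr[L_N(W_N)<e^{KN}]\le\Pr[\text{accept}]+e^{KN}\Pr\nolimits_0[\text{reject}]\to0,$$
because $N\le p^{o(1)}$. Lemma 2 below gives $\mathcal U_n\to0$. Theorem 3 then gives $\mathcal S_n\to0$. □

## B Clustering

### B.1 General Setting

#### B.1.1 Lower Bound

*Proof of Theorem 6.* Fix a large $\omega=\rho/2$ and put $\eta=\omega^{-3}$. Define
$$J=\mathbb E\log q_\omega(\omega+G)=\omega^2/2-\log2+o(1)\qquad(\omega\to\infty).$$
We first let $p\to\infty$, with
$$n=\lceil2(1+\eta)\omega^{-2}\log p\rceil,\qquad m=\lfloor(1-\eta)J^{-1}\log p\rfloor .$$
The coordinate of $W_n$ with largest magnitude identifies $\mu$, including its sign, with probability tending to one. Hence $\mathcal S_n\to\Phi(-\omega)$.

For clustering, let $\mu=\omega e_{j^*}$ with $j^*$ uniform. Put $M_j=\prod_{i\le m}q_\omega(X_{ij})$ and $\bar M=p^{-1}\sum_jM_j$. The posterior weights are $w_j=M_j/(p\bar M)$. By the law of large numbers, $M_{j^*}\le p^{1-\eta/2}$ with probability tending to one. Also $\mathbb E[1/\bar M]=1$. Therefore
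$$\mathbb E\sum_jw_j^2=\mathbb Ew_{j^*}\to0.$$

For any rule $\mathsf C$, put
$$a_j=1-2R_{\omega e_j}(\mathsf C)=\mathbb E\big[\mathsf C(Z)\,e^{-\omega^2/2}\sinh(\omega Z_j)\big].$$
The functions multiplying $\mathsf C(Z)$ are orthogonal, with squared norm $\sinh(\omega^2)$. Bessel's inequality gives $\sum_ja_j^2\le\sinh(\omega^2)$. By Cauchy–Schwarz, $\mathbb E\sum_jw_j|a_j|\to0$ uniformly over procedures. Hence $\mathcal U_m\to\frac12$.

Finally,
$$\lim_{p\to\infty}\varepsilon=1-\frac{1+\eta}{1-\eta}\cdot\frac{2J}{\omega^2}=\frac{2\log2+o(1)}{\omega^2},\qquad\log_2\frac1{\Phi(-\omega)}\sim\frac{\omega^2}{2\log2}.$$
Let $\omega\to\infty$ sufficiently slowly with $p$. □

#### B.1.2 Upper Bound

Let $N=m+1\ge2$, and treat $X_N$ as the test point. Abbreviate $L=L_N$. For $y\in\{\pm1\}^N$, put
$$T_y=N^{-1/2}\sum_iy_iX_i .$$
Let $\hat y$ maximize $L(T_y)$, breaking ties by a uniformly random ordering drawn in advance. Let $D\le N/2$ be the Hamming distance from $\hat y$ to the nearer of $\pm(Y_1,\dots,Y_N)$.

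Condition on the labels, and consider a fixed $y$ at distance $j$ in this sense. Then
$$T_y=\varrho W_N+\sqrt{1-\varrho^2}\,Z',\qquad|\varrho|=1-2j/N,\tag{6}$$
where $Z'$ is standard Gaussian and independent of $(\mu,W_N)$. In particular, the law of $(W_N,T_y)$ has density $L(W_N)$ with respect to its law under $\Pr_0$.

**Lemma 2.** *The Bayes clustering risk with $m$ samples is at most $2\mathbb ED/N$. For every $K\ge0$,*
$$\mathbb E\big[D/N;\ L(W_N)\ge e^{KN}\big]\le17e^{-K}.\tag{7}$$
*Consequently, that risk is at most $\Pr[L(W_N)<e^{KN}]+34e^{-K}$.*

*Proof.* Define $\hat{\mathsf C}(x)=\hat y_1\hat y_N$, computed with $X_N=x$. Choosing the orientation $Y_1$ in the definition of $\bar R$, and using exchangeability,
$$\mathbb E\bar R_\mu(\hat{\mathsf C})\le\Pr[\hat y_1\hat y_N\ne Y_1Y_N]=\mathbb E\frac{2D(N-D)}{N(N-1)}\le\frac{2\mathbb ED}N .$$

For $y$ at distance $j\ge1$, put $\kappa=1/(1+|\varrho|)$. Then $2\kappa-1=j/(N-j)\ge j/N$. On the event $L(T_y)\ge L(W_N)\ge e^{KN}$,
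$$L(W_N)\le L(W_N)^\kappa L(T_y)^\kappa e^{-Kj}.$$
Changing measure to $\Pr_0$ and applying (2) shows that this event has probability at most $e^{-Kj}$.

There are at most $2\binom Nj$ such labelings. With $x=Ne^{-K}$, it follows that
$$\mathbb E\big[D;\ L(W_N)\ge e^{KN}\big]\le2ex+2\sum_{j>2ex}j\Big(\frac{ex}j\Big)^j\le2ex+2ex\sum_{j\ge1}2^{1-j}=6ex .$$
This proves (7). The last assertion uses $D\le N/2$. □

**Lemma 3.** *Let $\alpha=\mathcal S_n$, $k=N-n\ge1$ and $0<b<\frac14$. Let $\Lambda$ denote either $L(W_N)$ or $L(W_N)/L_n(W_n)$. For every prior,*
$$\Pr\big[\Lambda<\alpha^{-(1-4b)k}\big]\le C_b\,\alpha^{b^2}.$$

*Proof.* Put $M=\prod_{i=n+1}^N\ell(V_i)$, where $\ell$ depends only on the first $n$ samples. For either choice of $\Lambda$, a change of measure gives $\mathbb E[M/\Lambda]=1$. Hence
$$\Pr[M/\Lambda>\alpha^{-bk}]\le\alpha^b .$$
Hölder's inequality gives $\mathbb EM^{-b/k}\le H_b$. By Markov's inequality and Lemma 1,
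$$\Pr[M<\alpha^{-(1-3b)k}]\le\alpha^{-b(1-3b)}H_b\le C_b\alpha^{b^2}.$$
Combine the two bounds. □

*Proof of Theorem 7.* **(a)** Apply Lemma 3 with $b=\frac18$, and Lemma 2 with $K=\frac\varepsilon2\log(1/\alpha)$. Then take the supremum over priors.

**(b)** By passing to subsequences and using (a), we may assume that $\varepsilon\log(1/\alpha)$ is bounded. Then $\varepsilon\to0$ and $N\ge1/\varepsilon\to\infty$. Choose fixed $K>\log2$ and $b\in(0,\frac14)$ so that eventually
$$(1-4b)\,\varepsilon\log(1/\alpha)\ge K.$$
Also fix $K'>0$ and $\eta\in(0,\frac12)$. All estimates below are uniform over priors.

Introduce an auxiliary vector
$$W'=\sqrt{1-\varepsilon}\,W_N+\sqrt\varepsilon\,Z'',$$
where $Z''$ is standard Gaussian and independent of everything else. Since $1-\varepsilon=n/N$, the pair $(W_N,W')$ has the same law as $(W_N,W_n)$. By Lemma 3,
$$\Pr[L(W_N)\ge e^{KN}L_n(W')]\to1.\tag{8}$$
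Define the event
$$\mathcal G=\{e^{KN}L_n(W')\le L(W_N)\le e^{K'N}\}.$$
Since $\mathbb E_0[L(W_N)\mid W']=L_n(W')$, Markov's inequality gives $\Pr_0[\mathcal G\mid W']\le e^{-KN}$.

Take a labeling $y$ at distance $j\ge\eta N$. In (6) we then have $1-\varrho^2\ge2\eta$. Under $\Pr_0$, conditionally on $W'$, the vectors $W_N$ and $T_y$ are jointly Gaussian with covariance blocks proportional to $I$. Their correlation $\varrho'$ satisfies
$$\varrho'^2=\frac{\varrho^2\varepsilon}{\varrho^2\varepsilon+1-\varrho^2}\le\frac{\varepsilon}{2\eta}.$$
Thus $\kappa=1/(1+|\varrho'|)$ tends to one, uniformly over these labelings.

On $\mathcal G\cap\{L(T_y)\ge L(W_N)\}$, we have $L(W_N)\le e^{(1-\kappa)K'N}L(T_y)^\kappa$. Change measure, and apply (2) conditionally on $W'$:
$$\begin{aligned}
\Pr[\mathcal G,\ L(T_y)\ge L(W_N)]
&\le e^{(1-\kappa)K'N}\,\mathbb E_0\big[\mathbf 1_{\mathcal G}L(T_y)^\kappa\big]\\
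&\le e^{(1-\kappa)K'N-\kappa KN}\,\mathbb E_0\big[\mathbb E_0[L(T_y)\mid W']^\kappa\big]\\
&\le e^{-KN+o(N)} .
\end{aligned}$$
The last step uses Jensen's inequality and $\mathbb E_0L(T_y)=1$.

There are at most $2^N$ labelings and $K>\log2$. Hence $\Pr[\mathcal G,\ D\ge\eta N]\to0$. Combining this with (8), and with (7) at level $K'$, gives
$$\limsup\ \sup_\pi\mathbb ED/N\le\eta+17e^{-K'}.$$
Let $\eta\to0$ and $K'\to\infty$, and apply Lemma 2. □

*Proof of Corollary 1.* Put $N=n+1$. For $K\ge0$,
$$\Pr[L(W_N)<e^{KN}]\le e^{KN}\,\mathbb E\min\{1,L(Z)\}\le e^{KN}\mathcal D_N .$$
So $\mathcal D_N\to0$ implies $\mathcal U_n\to0$ by Lemma 2. This implies $\mathcal S_n\to0$ by Theorem 3. Finally, if $\mathcal S_n\to0$, Lemma 3 shows that $L(W_N)\to\infty$ in probability, uniformly over priors. Hence
$$\mathcal D_N=\sup_\pi\mathbb E\min\{1,1/L(W_N)\}\to0.\qquad\square$$

### B.2 Sparse Setting

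*Proof of Theorem 8.* Use the block prior from the proof of Theorem 4, and give each nonzero entry an independent uniform sign. For a rule $\mathsf C$, put $F(x)=\frac12(\mathsf C(x)-\mathsf C(-x))$. Then $|F|\le1$, $\mathbb EF(\mu+Z)=0$, and
$$1-2\bar R_\mu(\mathsf C)=\big|\mathbb E[F(\mu+Z)\mid\mu]\big| .$$
The mean of this quantity is at most the maximal correlation between $\mu$ and $\mu+Z$. By tensorization, it suffices to treat one block.

For one block, the squared maximal correlation is the largest eigenvalue, on mean-zero functions, of the kernel that adds noise and then samples from the posterior. By symmetry, this kernel keeps $\mu$ with some probability $u$, moves to $-\mu$ with probability $v$, and moves to each other point with probability $w$. Its eigenvalues on mean-zero functions are $u-v$ and $u+v-2w$.

Both are at most $u+v$, the probability that a posterior sample has the correct position. This is at most the success probability of the Bayes estimator of the position, namely
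$$\Pr\Big[|\lambda+\zeta+Z_1|\ge\max_{2\le j\le d}|Z_j|\Big].$$
The maximum is $\lambda+o_P(1)$, while the left side is at most $\lambda+\zeta+|Z_1|$. The probability therefore tends to zero. □

*Proof of Theorem 9.* Put $v=\operatorname{st}(\mu)$. Then $\|v\|\ge\rho/2-\lambda\sqrt s=\zeta\sqrt s$. Soft thresholding is coordinatewise $1$-Lipschitz, and $\mathbb E(|G|-\lambda)_+^2\le e^{-\lambda^2/2}=s/p$. Hence, with $V=YX$,
$$\mathbb E\|\operatorname{st}(V)-v\|^2\le2s .$$

Put $t=\|\operatorname{st}(V)-v\|/\|v\|$. If $t<1$, the angle between $\operatorname{st}(V)$ and $v$ is at most $\arcsin t$. The random hyperplane then separates them with probability at most $\arcsin(t)/\pi\le t$. For $t\ge1$ we bound the error probability trivially by $t$. Since $\operatorname{st}$ is odd,
$$\mathbb E\bar R_\mu(\mathsf C)\le\Pr\big[\mathsf C(X)\ne Y\operatorname{sign}\langle\xi,v\rangle\big]\le\mathbb Et\le\sqrt2/\zeta .\qquad\square$$

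### B.3 Comparison

*Proof of Proposition 1.* Fix an integer $M\ge(n+1)^2/\min\{\eta,1\}$. A parameter consists of a sign $\sigma(T)$ for each $n$-subset $T\subset[M]$, and a sign $k(u,T,t)$ for each $u\in T$ and $t\notin T$. A sample with label $y$ consists of:

* a uniform index $t\in[M]$;
* all the signs $k(t,\cdot,\cdot)$;
* for each $n$-set $T\not\ni t$, the bit $y\,\sigma(T)\prod_{u\in T}k(u,T,t)$.

The $n+1$ training and test indices are distinct with probability at least $1-\eta$. Work on this event.

Let $T$ be the set of training indices. The training samples reveal every $k(u,T,t)$ with $u\in T$. A rule can therefore recover $y\,\sigma(T)$ from the test sample. The sign $\sigma(T)$ does not depend on the test sample, so $\mathcal U_n\le\eta$.

For classification, draw all the parameter signs independently and uniformly. Consider an observed bit indexed by $(t,T)$. If $T$ contains an unobserved index $u$, the bit has a factor $k(u,T,t)$ that occurs nowhere else in the data. Otherwise $T$ consists of the other $n$ observed indices, and the factor $\sigma(T)$ occurs nowhere else. The features are therefore independent of all $n+1$ labels, and $\mathcal S_n\ge\frac12-\eta$. □
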